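\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Nat}{\mathbb N}
\newcommand{\net}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\ms}[1]{\{\!\{#1\}\!\}}
\newcommand{\Mon}{\mathsf{Mon}}
\newcommand{\Hit}{\mathsf{Hit}}
\newcommand{\leaf}{\mathit{leaf}}
\newcommand{\hub}{\mathit{hub}}
\newcommand{\rt}{\mathit{root}}
\newcommand{\bad}{\mathit{bad}}
\newcommand{\ok}{\mathit{ok}}
\newcommand{\far}{\mathit{far}}
\DeclareMathOperator{\AGG}{AGG}
\DeclareMathOperator{\SA}{SA}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\clip}{clip}
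\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}

\title{Distinguished by One Bit:\\
Self-Attention and Virtual Nodes as Uniform Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
GPS graph transformers and message-passing networks with a virtual node are
known to be incomparable as uniform approximators, that is, when one network
must serve graphs of every size. That result has two limitations. Its target
functions are unbounded, so it does not separate the models as classifiers,
and its lower bounds depend on the choice of update functions. We remove both.
For each model we give a Boolean property of unlabelled graphs that the model
computes exactly, and explicit distributions on which the advantage of the
other model over a coin flip vanishes. The lower bounds allow infinite
precision, assume no classification margin, and hold for all update functions
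definable in an o-minimal structure, including sigmoid, GELU, step functions,
products and LayerNorm. We then settle the comparison for vertex
classification. Without a margin the models are incomparable, which answers a
question of Ahvonen, Funk, Heiman, Kuusisto and Lutz. With a margin they remain
incomparable on connected graphs, whereas on arbitrary graphs GPS collapses to
plain message passing.
\end{abstract}

\section{Introduction}

A message-passing graph neural network (MPGNN) moves information along edges
only. Two additions are commonly used to give its vertices a view of the whole
graph. A virtual node (VN) pools the states of all vertices and broadcasts the
result \citep{gilmer}. Self-attention, which the GPS architecture runs
alongside message passing \citep{gps}, lets each vertex form its own weighted
average of all states. The second mechanism is far more expensive, so it
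matters which tasks need it.

\citet{source} compared the two in the uniform setting and proved that neither
subsumes the other. On $n$-vertex graphs, an MPGNN+VN computes $n^2$, which no
GPS approximates. On edgeless graphs with $l$ vertices of one color and $lr$
of another, a GPS computes a function $l\cdot q(r)$, with $q$ rational, which no
MPGNN+VN approximates. Both targets tend to infinity with the graph size. After
thresholding they are constant on all but finitely many inputs, so they give no
separation of classifiers. Both separations also depend on the update
functions. The first disappears if the output map can square a number, and the
second if it can multiply and divide.

We show that the incomparability survives when the output is a single bit and
the losing model may use any \emph{tame} update functions. Here tame means
definable in an o-minimal structure, a class that contains the usual
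non-periodic activations and is closed under arithmetic and case distinctions.
Our main result, Corollary~\ref{cor:main}, has two halves.
\begin{enumerate}
\item A ReLU MPGNN+VN computes exactly whether the number of vertices of degree
two occurs as a degree. On explicit distributions indexed by $k$, every GPS
with a tame output map has accuracy at most $\frac12+O(1/k)$.
\item A ReLU GPS with a single attention head computes exactly whether its
input is a tree of height two whose histogram of branch sizes is
non-increasing. On large random trees with $k$ branch sizes, every tame
VN-network of depth $L$ and width $d$ has accuracy at most
$\frac12+O\big(\sqrt{Ld\log k/k}\big)$.
\end{enumerate}
The second half is the harder one. Tame networks can distinguish all trees of
height two, and one real number can hold the entire histogram. Thus neither
indistinguishable pairs nor a count of communicated bits is available. We use
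instead that each pooled number is \emph{linear} in the histogram, once the
numbers pooled before it are fixed. The network is then a short sequence of
adaptive linear measurements. Tameness prevents it from exploiting that the
histogram is integral, and a few linear measurements cannot find a small bump
in Gaussian noise.

The same constructions, together with a continuity argument, determine how the
models compare as vertex classifiers. Table~\ref{tab} gives the full picture.

\begin{table}[ht]
\centering\small
\begin{tabular}{lllcc}
\toprule
Target & Inputs & Margin & MPGNN+VN $\ge$ GPS & GPS $\ge$ MPGNN+VN\\
\midrule
graph property & all, or connected & either & no & no\\
vertex property & connected & either & no & no\\
vertex property & all & not required & no & no$^*$\\
vertex property & all & required & yes & no$^*$\\
\bottomrule
\end{tabular}
\caption{Does one model decide every property that the other decides? The
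starred entries follow from \citet{ahvonen}. The others are proved here.}
\label{tab}
\end{table}

Section~\ref{sec:prelim} defines the models. Section~\ref{sec:graph} treats
graph properties and Section~\ref{sec:vertex} vertex properties. Full proofs
are in the appendices.

\subsection{Related Work}

After \citet{source}, the closest work is that of \citet{ahvonen}, who
characterize GPS by modal logics, in the line of \citet{barcelo20}. Over fixed
floating-point formats they find the two models equally expressive. Over the
reals they show that the vertex states of a GPS depend only on the proportions
of vertex types, so a vertex cannot tell whether a label occurs at least twice.
They leave open whether every GPS vertex classifier is equivalent to a GNN with
counting global readout, their name for an MPGNN+VN. We answer this negatively.
Lemma~\ref{lem:cover} is an instance of their invariance argument. At graph
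level that argument is not sufficient, since the final sum readout does see
absolute counts.

\citet{cai} simulate attention by virtual nodes when the network may grow with
the input. \citet{sanford} use communication complexity to bound kernelized
attention, which also communicates through pooled sums, at bounded precision.
\citet{boolean} pass from a numerical to a Boolean separation for a different
pair of models, namely GNNs with ReLU and with truncated ReLU.

Trees of height two are an established test case. \citet{kb} show that a fixed
GNN with piecewise polynomial activations confuses two of them, while one with
sigmoid activation can distinguish them all. \citet{kt} prove uniform lower
bounds for a class of bounded Pfaffian activations. Our
Proposition~\ref{prop:collision} is in the spirit of the first result of
\citet{kb}.

Several tools are borrowed. Lemma~\ref{lem:spike} is the standard divergence
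argument of adaptive sensing \citep{acd,pw,castro}; we prove the version we
need. Looking up an integer with a quadratic attention score, and scaling the
score to make soft attention nearly hard, are known from transformers on words
\citep{barcelo24,yang}. The continuity argument for Theorem~\ref{thm:collapse}
is related to the use of continuity for mean aggregation by \citet{sl}.

\section{Preliminaries}\label{sec:prelim}

Graphs are finite, nonempty, simple and undirected. Unless stated otherwise
they are unlabelled, meaning that every vertex has input feature $1$. We write
$N(v)$ for the neighborhood of $v$, $[k]=\{1,\dots,k\}$, and
$\clip(x)=\min(1,\max(0,x))$. An MLP has ReLU activations and real weights.
Each occurrence of $\AGG$ is coordinatewise sum, mean or max, with value $0$ on
the empty multiset. All arithmetic is exact.

\paragraph{Standard Networks}
We use the models of \citet{source}. An MLP can compute any linear map, so we
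absorb their skip connections into the MLPs. An initial MLP gives each vertex a
state $x_v\in\R^d$. An \emph{MPGNN} then applies layers
\[
x_v'=U\big(x_v,\AGG\ms{x_u:u\in N(v)}\big)
\]
with $U$ an MLP. An \emph{MPGNN+VN} follows each such layer by the update
$x_v'=x_v+F(\AGG\ms{x_u:u\in V})$ with $F$ an MLP. A \emph{GPS} applies layers
\[
x_v'=F\Big(U\big(x_v,\AGG\ms{x_u:u\in N(v)}\big)+\SA_v\Big).
\]
Here $\SA_v$ is a linear function of the outputs at $v$ of finitely many
attention heads. A head with matrices $W_Q,W_K,W_V\in\R^{d\times d_h}$ outputs
\[
\frac{\sum_{u\in V}e^{\sigma(v,u)}\,x_uW_V}{\sum_{u\in V}e^{\sigma(v,u)}},
\qquad
\sigma(v,u)=\frac{\langle x_vW_Q,x_uW_K\rangle}{\sqrt{d_h}}.
\]
A graph-level network finally outputs $F(\AGG\ms{x_v:v\in V})$, and a
vertex-level network outputs $F(x_v)$ at each $v$, for an MLP $F$. We call all
these networks \emph{standard}. Our separating properties are computed by
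standard networks, and our lower bounds hold for the larger classes below.

\paragraph{Tame Maps}
An expansion of the real ordered field is \emph{o-minimal} if every subset of
$\R$ that is first-order definable in it, with parameters, is a finite union of
points and intervals. Fix any such structure containing $\exp$, and call its
definable sets and maps \emph{tame}. (Only Proposition~\ref{prop:degree} and the
examples use $\exp$.) The real field with $\exp$ is o-minimal \citep{wilkie},
and so is its Pfaffian closure \citep{speissegger}. In the latter, ReLU, step
functions, sigmoid, tanh, GELU and LayerNorm are all tame. We use three facts
\citep[Chapters 1 and 3]{vdd}.
\begin{itemize}
\item[(T1)] Tame maps are closed under composition, arithmetic (with $x/0=0$),
max, and case distinctions over tame sets. Preimages of tame sets under tame
maps are tame.
\item[(T2)] Tame sets and maps are Borel.
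\item[(T3)] For every tame $S\subseteq\R^p\times\R$ there is a $C$ such that,
for all $y\in\R^p$, the set $\{t:(y,t)\in S\}$ has at most $C$ boundary points.
\end{itemize}

\paragraph{Tame VN-Networks}
A \emph{tame VN-network} of depth $L\ge1$ and width $d$ maps the input features
to states in $\R^d$ by a tame map. It then performs $L$ steps, each of one of
the forms
\begin{align}
x_v'&=\phi\big(x_v,\AGG\ms{\psi(x_v,x_u):u\in N(v)}\big),\label{eq:local}\\
x_v'&=\phi\big(x_v,\AGG\ms{x_u:u\in V}\big),\label{eq:global}
\end{align}
where the tame maps $\phi,\psi:\R^{2d}\to\R^d$ may vary from step to step. The
output at a vertex is the first coordinate of its final state. In a graph-level
network the last step has form \eqref{eq:global} and ignores $x_v$. The class
contains every standard MPGNN+VN. It also allows LayerNorm, attention over
neighbors, and the targeted messages studied by \citet{targeted}.

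\paragraph{Generalized GPS}
A \emph{generalized GPS} uses steps \eqref{eq:local} and steps
$x_v'=\phi(x_v,\nu)$, where $\nu=|V|^{-1}\sum_u\delta_{x_u}$ is the empirical
distribution of the states. All maps in these steps are arbitrary. At vertex
level the output is any function of the final state. At graph level it is a
tame function of the sum, the mean and the max of the final states. The output
of an attention head at $v$ depends only on $x_v$ and $\nu$. Hence this class
contains every standard GPS, also with LayerNorm or hard attention.

\section{Graph Classification by GPS and MPGNN+VNs}\label{sec:graph}

\paragraph{Classification}
A \emph{property} is an isomorphism-invariant $\{0,1\}$-valued function $f$ of
graphs, or of graphs with a distinguished vertex. A network $\net$
\begin{itemize}
\item \emph{computes} $f$ if its output equals $f$ on all inputs;
\item \emph{decides $f$ with a margin} if $|\net-f|\le\varepsilon$ on all
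inputs, for some $\varepsilon<\frac12$;
\item \emph{decides} $f$ if its output exceeds $\frac12$ exactly when $f=1$.
\end{itemize}
Uniform approximation in the sense of \citet{source} asks for a network with
error at most $\varepsilon$ for each $\varepsilon>0$, and lies between the first
two notions. The \emph{accuracy} of $\net$ under a distribution is the
probability that its thresholded output equals $f$. The choice of threshold is
immaterial for our lower bounds, as any tame acceptance rule can be made part
of the last map.

\subsection{A Virtual Node Computes What GPS Cannot Guess}

Let $\Hit(G)=1$ if the number of vertices of degree two in $G$ equals the
degree of some vertex of $G$. For $k\ge2$ and $t\ge1$, let $C_{k,t}$ be the
cycle on $0,1,\dots,t(k+1)-1$ with $2\cdot(i\bmod(k+1))$ leaves attached to
each vertex $i$. This graph is connected, its degrees are
$1,2,4,\dots,2k+2$, and it has $t$ vertices of degree two. Let $\mathcal C_k$ be
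the uniform distribution on the graphs $C_{k,t}$ with $2\le t\le2k+1$. In this
range, $\Hit(C_{k,t})=1$ exactly when $t$ is even.

\begin{lemma}\label{lem:cover}
Fix a generalized GPS and $k\ge2$. On $C_{k,t}$, the final state of vertex $0$
and the empirical distribution of the final states do not depend on $t$.
\end{lemma}

The parameter $t$ thus reaches the network only as a factor in the final sum. A
tame map can change its decision only boundedly often along a ray.

\begin{theorem}\label{thm:hit}
For every graph-level generalized GPS there is a constant $C$ such that, for all
$k\ge2$, its accuracy for $\Hit$ under $\mathcal C_k$ is at most $\frac12+C/k$.
\end{theorem}

A virtual node can send $t$ back to the vertices, which compare it with their
degrees.

\begin{lemma}\label{lem:vncan}
A standard two-layer MPGNN+VN with sum aggregation computes $\Hit$ on all graphs.
It can also output $\Hit(G)$ at every vertex of $G$.
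\end{lemma}

\subsection{Self-Attention Computes What MPGNN+VNs Cannot Guess}

Let $m=(m_1,\dots,m_k)$ be nonnegative integers with $\sum_jm_j\ge2$. The tree
$T(m)$ has a root whose children are called \emph{hubs}. For each $j\in[k]$,
exactly $m_j$ hubs have $j$ children, all of them leaves. We call these
\emph{$j$-hubs} and \emph{$j$-leaves}. The numbers of hubs, leaves and vertices
are
\[
H=\sum_jm_j,\qquad\Lambda=\sum_jjm_j,\qquad n=1+H+\Lambda.
\]
Let $\Mon(G)=1$ if $G$ is isomorphic to some $T(m)$, for any $k$, with
$m_1\ge m_2\ge\dots\ge m_k$.

We first describe what a VN-network learns about $m$. A \emph{query scheme} of
length $D$ on $\R^k$ is a sequence of Borel maps $a_t:\R^{t-1}\to\R^k$,
$t\in[D]$. Its \emph{answers} on $x\in\R^k$ are $y(x)=(y_1,\dots,y_D)$, where
$y_t=\langle a_t(y_1,\dots,y_{t-1}),x\rangle$.

\begin{lemma}\label{lem:query}
Let $\net$ be a tame VN-network of depth $L$ and width $d$, let $k\ge2$, and put
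$D=Ld+2$. There are a tame query scheme of length $D$ on $\R^k$ and a tame map
$g$ such that, for all $m\in\Nat_{>0}^k$, the final state of the root of $T(m)$
is $g(y(m))$.
\end{lemma}

On integer vectors a single query can be injective. The next lemma lets us pass
to real vectors, and the one after it shows that few queries are then of little
use. Rounding is coordinatewise, $e_j$ is the $j$th unit vector, $\xi$ is a
standard Gaussian vector in $\R^k$, and $\TV$ is total variation distance.

\begin{lemma}\label{lem:round}
For every tame $S\subseteq\R^k$ there is a $C$ such that, for all $\mu\in\R^k$
and $M>0$, the vector $X=\mu+\xi$ satisfies
$\Pr\big[1_S(MX)\ne1_S(\lceil MX\rceil)\big]\le Ck/M$.
\end{lemma}

\begin{lemma}\label{lem:spike}
Fix a query scheme of length $D\le k$ on $\R^k$, with $k\ge2$, and let
$\mu\in\R^k$ and $\delta>0$. Let $P_0$ be the law of $y(\mu+\xi)$ and $P_j$ the
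law of $y(\mu+\delta e_j+\xi)$. Then
\[
\frac1{k-1}\sum_{j=2}^k\TV(P_0,P_j)\le\frac\delta2\sqrt{\frac D{k-1}}.
\]
\end{lemma}

Our hard histograms are noisy staircases in which, half of the time, one step is
raised. For $k\ge2$ put $\gamma=3\sqrt{\ln k}$ and $\mu_j=\gamma(k+1-j)$. Draw
independently $\xi$, a fair bit $B$, and a uniform $J\in\{2,\dots,k\}$, and set
\begin{equation}\label{eq:dist}
X=\mu+\xi+2\gamma(1-B)e_J,\qquad m_j=\max(1,\lceil MX_j\rceil).
\end{equation}
Let $\mathcal T_{k,M}$ be the distribution of $T(m)$. It does not depend on any
network.

\begin{theorem}\label{thm:mon}
Let $\net$ be a tame VN-network of depth $L$ and width $d$, whose output is read
at the root. For every $k\ge2$, its accuracy $\mathrm{acc}_{k,M}$ for $\Mon$
under $\mathcal T_{k,M}$ satisfies
\[
\limsup_{M\to\infty}\ \mathrm{acc}_{k,M}\le\frac12+3\sqrt{\frac{(Ld+2)\ln k}{k}}.
\]
\end{theorem}

Self-attention escapes this bound because each vertex asks its own query. In a
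single layer, every $j$-hub can measure $m_j-m_{j-1}$.

\begin{lemma}\label{lem:gpscan}
There is a standard GPS, with sum aggregation and only one attention head in the
whole network, that computes $\Mon$ on all graphs. A vertex-level network of the
same kind computes, on all connected graphs, the property ``$\Mon(G)=1$ and $v$
is the root of $G$''.
\end{lemma}

Taking $k$, and then $M$, sufficiently large in Theorems~\ref{thm:hit}
and~\ref{thm:mon} gives the main result.

\begin{corollary}\label{cor:main}
On unlabelled graphs, a standard MPGNN+VN computes $\Hit$ and a standard GPS
computes $\Mon$. For every $\varepsilon>0$, every generalized GPS has accuracy
below $\frac12+\varepsilon$ for $\Hit$ under some $\mathcal C_k$, and every tame
VN-network has accuracy below $\frac12+\varepsilon$ for $\Mon$ under some
$\mathcal T_{k,M}$. In particular, neither model decides the other's property,
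or approximates it with smaller uniform error than the constant $\frac12$.
\end{corollary}

\subsection{The Scope of the Lower Bounds}

For fixed $k$, an MPGNN of constant depth and width $O(k)$ computes $\Mon$ on the
support of $\mathcal T_{k,M}$: it encodes the size of each hub by a unit vector,
sums these vectors to obtain $m$, and compares consecutive entries. So the
requirement $Ld=\Omega(k/\log k)$ that Theorem~\ref{thm:mon} imposes for a
constant advantage is optimal up to the logarithm.

Some restriction on the maps is necessary. If each $j$-hub holds the number
$e^j$, the sum over all hubs determines $m$, because $e$ is transcendental. An
unrestricted output map can then decide $\Mon$. Unbounded degrees are necessary
as well, so edgeless graphs as used by \citet{source} cannot give our result.

\begin{proposition}\label{prop:degree}
For every standard GPS, degree bound $\Delta$ and finite set of input features,
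some tame VN-network has the same output on all graphs with these features and
maximum degree at most $\Delta$.
\end{proposition}

No lower bound for a property can tolerate arbitrary bounded positional
encodings, since an encoding may contain the answer. Ours do tolerate the
\emph{random-walk encoding} of length $s$, which gives each vertex its return
probabilities after $1,\dots,s$ steps of the simple random walk. We make no
claim about Laplacian eigenvector encodings.

\begin{proposition}\label{prop:rwse}
If the networks receive the random-walk encoding of length $s$, then
Theorem~\ref{thm:hit} holds for $k\ge\max(2,s)$, and Theorem~\ref{thm:mon} holds
with $Ld+2+s$ in place of $Ld+2$.
\end{proposition}

\section{Vertex Classification by GPS and MPGNN+VNs}\label{sec:vertex}

\subsection{The Models Remain Incomparable}

\citet{ahvonen} use ReLU inside the network but permit other activations in the
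classification head. To cover every head, tame or not, we show that standard
networks suffer exact collisions.

\begin{proposition}\label{prop:collision}
For every standard vertex-level MPGNN+VN, of any output dimension, there are
$m,m'$ with $\Mon(T(m))=1$ and $\Mon(T(m'))=0$ such that the two roots receive
the same output.
\end{proposition}

\begin{corollary}\label{cor:vertex}
\leavevmode
\begin{enumerate}
\item On connected graphs, a standard GPS computes a vertex property that no
tame VN-network decides, and a standard MPGNN+VN computes a vertex property that
no generalized GPS decides.
\item On all graphs, a standard GPS decides a vertex property that is decided
neither by a tame VN-network nor by a standard MPGNN+VN followed by an arbitrary
map to $\{0,1\}$.
\end{enumerate}
\end{corollary}

Unlabelled undirected graphs are a special case of the labelled directed graphs
of \citet{ahvonen}. Part 2 therefore answers their question for sum, mean and
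max aggregation. It does so for both kinds of attention that they consider, as
the proof of Lemma~\ref{lem:gpscan} also applies to average-hard attention.

\subsection{With a Margin on All Graphs, GPS Collapses}

One may ask whether the GPS in part 2 can be given a margin. It cannot. Adding
many isolated vertices to a graph dilutes attention continuously, and a margin
prevents the decision from changing along the way.

\begin{theorem}\label{thm:collapse}
Consider all graphs over any fixed set of input features. A standard GPS decides
a vertex property with a margin if and only if some standard MPGNN computes that
property. These properties form a proper subset of the vertex properties
computed by standard MPGNN+VNs.
\end{theorem}

\section{Conclusion}

Self-attention and virtual nodes are incomparable already as classifiers of
unlabelled graphs, and the gap is as large as it can be: one model is exact where
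the other has vanishing advantage over guessing. No choice of tame activations
closes it. A virtual node returns absolute counts to the vertices but takes only
boundedly many measurements of the graph. Attention takes unboundedly many, but
only of proportions. We leave open whether, on graphs of bounded degree, a
standard GPS with sum readout can compute a graph property that no standard
MPGNN+VN computes.

\appendix

\section{Graph Classification, Proofs}

\subsection{The Property \texorpdfstring{$\Hit$}{Hit}}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Give the cycle vertex $i$ the type $(\mathrm{cycle},i\bmod(k+1))$, and give its
leaves the type $(\mathrm{leaf},i\bmod(k+1))$. The type of a vertex determines
the multiset of types of its neighbors, independently of $t$. The fraction of
vertices of each type is also independent of $t$.

We claim that after every step the state of a vertex is a function of its type
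that does not depend on $t$. This holds initially. If it holds before a step,
then the multiset of neighboring states depends only on the type, and the
empirical distribution does not depend on $t$. So it holds after the step. Both
assertions follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hit}]
Let $F$ be the tame output map. We have $|V(C_{k,t})|=t|V(C_{k,1})|$. By
Lemma~\ref{lem:cover}, the output on $C_{k,t}$ is therefore $F(tz,z',z'')$, with
vectors $z,z',z''$ that depend on $k$ but not on $t$. By (T1) and (T3), the set
$\{t\in\R:F(tz,z',z'')>\frac12\}$ has at most $C$ boundary points, where $C$ is
independent of $z,z',z''$ and hence of $k$.

The $k$ intervals $[2i,2i+1]$, $i\in[k]$, are disjoint, so at least $k-C$ of them
contain no boundary point. On such an interval the network takes the same
decision at both ends, whereas $\Hit(C_{k,2i})=1$ and $\Hit(C_{k,2i+1})=0$. Thus
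it errs on at least $k-C$ of the $2k$ graphs.
\end{proof}

For integers $x,y$, the truth values $[x=y]=\relu(1-|x-y|)$ and
$[x\ge y]=\clip(x-y+1)$ are computed by MLPs. So is the minimum of two reals.

\begin{proof}[Proof of Lemma~\ref{lem:vncan}]
The first message-passing layer computes $\deg v$ and $[\deg v=2]$. Its virtual
node sums the latter and writes the result $t$ into an unused coordinate of every
vertex. The second layer computes $[\deg v=t]$. Its virtual node writes
$\clip(\sum_v[\deg v=t])=\Hit(G)$ to every vertex. For the graph-level output,
sum this coordinate and apply $\clip$.
\end{proof}

\subsection{The Lower Bound for \texorpdfstring{$\Mon$}{Mon}}

\begin{proof}[Proof of Lemma~\ref{lem:query}]
By symmetry, at any time all $j$-hubs share a state $\eta_j$ and all $j$-leaves
share a state $\lambda_j$. Let $\rho$ be the state of the root. The first two
queries are $(1,\dots,1)$ and $(1,2,\dots,k)$. Their answers give $H$, $\Lambda$
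and $n$.

We add $d$ queries per step and maintain the following invariant: after $i$
steps, the states $\rho,\eta_j,\lambda_j$ are tame functions of the first $2+id$
answers. For $i=0$ they are constants.

Consider a step \eqref{eq:local}. A $j$-leaf aggregates the single vector
$\psi(\lambda_j,\eta_j)$. A $j$-hub aggregates $\psi(\eta_j,\rho)$ and $j$ copies
of $\psi(\eta_j,\lambda_j)$. Both results are tame functions of the earlier
answers. At the root, the sum of the messages is
\[
\sum_{j\in[k]}m_j\,\psi(\rho,\eta_j).
\]
Each of its $d$ coordinates is the inner product of $m$ with a tame function of
the earlier answers. We take these as the next $d$ queries. The mean is the sum
divided by $H$. The max is $\max_{j\in[k]}\psi(\rho,\eta_j)$, since all $m_j$ are
positive.

In a step \eqref{eq:global}, the sum of all states is
\[
\rho+\sum_{j\in[k]}m_j(\eta_j+j\lambda_j),
\]
which again takes $d$ queries. The mean is the sum divided by $n$, and the max is
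that of the $2k+1$ states.

In both cases, applying $\phi$ restores the invariant by (T1). After $L$ steps it
provides $g$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Apply (T3) to each of the $k$ coordinate directions. This gives a $C$ such that
the trace of $S$ on any axis-parallel line has at most $C$ boundary points in
that line.

Let $Y^j$ be $MX$ with its first $j$ coordinates rounded up. Condition on all
$X_i$ with $i\ne j$. Then $Y^{j-1}$ and $Y^j$ lie on a fixed line in direction
$j$. If exactly one of them is in $S$, the interval $[MX_j,MX_j+1]$ contains one
of the boundary points on that line. The conditional density of $MX_j$ is at most
$1/M$, so this has probability at most $C/M$. Summing over $j\in[k]$ proves the
lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spike}]
We first make the queries orthonormal along every run. Given
$u_1,\dots,u_{t-1}$, let $u_t$ be the normalized component of $a_t$ orthogonal to
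them. If that component is zero, use instead of $a_t$ the first $e_i$ outside
their span, which exists as $D\le k$. Then $a_t$ lies in the span of
$u_1,\dots,u_t$. By induction, the first $t$ old answers are Borel functions of
the first $t$ new answers, and the $u_t$ form a query scheme. Applying a function
cannot increase total variation distance, so it suffices to treat the new scheme.

Let the input be $\theta+\xi$ for a fixed $\theta$. Conditional on the first $t-1$
answers, the projection of $\xi$ onto $\{u_1,\dots,u_{t-1}\}^\perp$ is a standard
Gaussian on that subspace. This follows by induction on $t$: under the
conditioning, $u_t$ is a fixed unit vector in the subspace, and the components of
a standard Gaussian along and orthogonal to a fixed vector are independent.
Hence the $t$th answer is conditionally normal with mean
$\langle u_t,\theta\rangle$ and variance $1$.

The vector $u_t$ is the same function of the earlier answers for every $\theta$.
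Two unit-variance normal laws whose means differ by $x$ have Kullback--Leibler
divergence $x^2/2$. The chain rule therefore gives
\[
\KL(P_0\|P_j)=\frac{\delta^2}2\,
\mathbb E_{P_0}\sum_{t=1}^D\langle u_t,e_j\rangle^2 .
\]
Each $u_t$ is a unit vector, so $\sum_j\KL(P_0\|P_j)\le\delta^2D/2$. Pinsker's
inequality $\TV\le\sqrt{\KL/2}$ and concavity of the square root finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mon}]
Put $D=Ld+2\ge3$. If $D>k$ the bound exceeds $1$, so assume $D\le k$. Take the
scheme and the map $g$ from Lemma~\ref{lem:query}, and let
\[
S=\{x\in\R^k:g(y(x))_1>\tfrac12\}.
\]
This set is tame and does not depend on $M$. For $m\in\Nat_{>0}^k$, the network
accepts $T(m)$ exactly when $m\in S$. Let $X$ and $m$ be as in \eqref{eq:dist}.

\emph{1. The label is usually $B$.} Let $\mathcal A$ be the event that
$\xi_k>-\gamma$ and $|\xi_j-\xi_{j-1}|<\gamma$ for $2\le j\le k$. A standard
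normal $Z$ satisfies $\Pr[|Z|\ge x]\le e^{-x^2/2}$. So $\mathcal A$ fails with
probability at most $ke^{-\gamma^2/4}\le1/k$.

On $\mathcal A$, the entries of $\mu+\xi$ are positive and strictly decreasing.
In particular $m=\lceil MX\rceil$. If $B=1$, then $m$ is non-increasing. If $B=0$,
then
\[
X_J-X_{J-1}=\gamma+\xi_J-\xi_{J-1}>0,
\]
so $m_J>m_{J-1}$ for all sufficiently large $M$. By dominated convergence, the
probability that $\mathcal A$ holds and $\Mon(T(m))\ne B$ tends to $0$ as
$M\to\infty$.

\emph{2. Rounding can be ignored.} Apply Lemma~\ref{lem:round} conditionally on
$B$ and $J$. Together with step 1, this gives
\[
\mathrm{acc}_{k,M}\le\Pr[1_S(MX)=B]+\frac1k+o(1)\qquad(M\to\infty).
\]

\emph{3. The answers say little about $B$.} The bit $1_S(MX)$ is a Borel function
of the answers on $X$ of the scheme $(Ma_t)_{t\in[D]}$. By Lemma~\ref{lem:spike}
with $\delta=2\gamma$,
\begin{align*}
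\Pr[1_S(MX)=B]
&=\frac12+\frac12\big(\Pr[MX\in S\mid B=1]-\Pr[MX\in S\mid B=0]\big)\\
&\le\frac12+\frac\gamma2\sqrt{\frac D{k-1}}
\le\frac12+\frac3{\sqrt2}\sqrt{\frac{D\ln k}k}.
\end{align*}
Finally, $kD\ln k\ge6\ln2>4$ implies $1/k\le\frac12\sqrt{D\ln k/k}$, and
$3/\sqrt2+1/2<3$.
\end{proof}

\subsection{The GPS for \texorpdfstring{$\Mon$}{Mon}}

\begin{proof}[Proof of Lemma~\ref{lem:gpscan}]
View each state coordinate as a vector indexed by the vertices, and let $A$ be
the adjacency matrix. We keep the all-ones vector $\one$ and every vector defined
below in a coordinate of its own. A GPS layer with $\SA=0$ can multiply stored
vectors by $A$ and apply any MLP vertex by vertex. Only one layer will use
attention.

\emph{1. Recognizing the trees.} On an arbitrary graph, compute
\begin{align*}
\leaf&=[A\one=1],\\
\hub&=\min\big([A\one\ge2],\,[A(\one-\leaf)=1]\big),\\
\rt&=\min\big([A\one\ge2],\,[A(\one-\hub)=0]\big).
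\end{align*}
On $T(m)$ these are the indicator vectors of the leaves, the hubs and the root.
Conversely, suppose $\rt_v=1$ in some graph. Then $v$ has at least two neighbors.
Each of them has degree at least two and exactly one neighbor that is not a leaf,
which must be $v$. So the component of $v$ is a tree $T(m)$ with root $v$.

\emph{2. Preparing queries and keys.} Compute
\[
s=A\,\leaf,\qquad a=A(A\,\hub-\leaf),\qquad b=A^2a,\qquad c=A^2s.
\]
On $T(m)$ we have $A\,\hub-\leaf=H\cdot\rt$. If a vector $f$ is supported on the
hubs, then so is $A^2f$, and its value at a $j$-hub $v$ is $jf_v+\sum_uf_u$. Hence
$s,a,b,c$ vanish outside the hubs, and at a $j$-hub they are
\[
s=j,\qquad a=H,\qquad b=H(H+j),\qquad c=\Lambda+j^2.
\]

\emph{3. The attention head.} Take $d_h=3$, the query
$5\sqrt3\,(2s_v-1,\,-a_v,\,2c_v)$, the key $(b_u,c_u,a_u)$ and the value
$(b_u,0,0)$. All are linear in the state. The score is
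\[
\sigma(v,u)=5\big((2s_v-1)b_u-a_vc_u+2c_va_u\big).
\]
Store the first output coordinate of the head as $\alpha_v$, and compute
\[
z_v=2(\alpha_v-b_v)+a_v,\qquad
\bad_v=\min\big(\clip(2z_v-\tfrac12),\,[s_v\ge2]\big).
\]
On every graph, $\bad_v\in[0,1]$. We claim that on $T(m)$ we have $\bad_v=1$ if $v$
is a $j$-hub with $j\ge2$ and $m_j>m_{j-1}$, and $\bad_v=0$ otherwise.

If $s_v\le1$ this is immediate. So let $v$ be a $j$-hub with $j\ge2$. For an
$i$-hub $u$, put $\tau=i-j+\frac12$. Substituting the values from step 2 gives
\[
\sigma(v,u)=\sigma^*-5H\big(\tau^2-\tfrac14\big),\qquad
\sigma^*=5H\big((2j-1)H+\Lambda+3j^2-j\big)\ge10n .
\]
If $u$ is not a hub, then $\sigma(v,u)=0$. Put $w_u=e^{\sigma(v,u)-\sigma^*}$ and
$\zeta_u=2(b_u-b_v)+H$, so that
\[
z_v=\frac{\sum_uw_u\zeta_u}{\sum_uw_u}.
\]
There are three kinds of vertices $u$.
\begin{itemize}
\item The $j$-hubs and $(j-1)$-hubs have $w_u=1$, with $\zeta_u=H$ and
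$\zeta_u=-H$ respectively.
\item Every other hub has $|\tau|\ge\frac32$ and $\zeta_u=2H\tau$. The function
$xe^{-5H(x^2-1/4)}$ is decreasing for $x\ge\frac32$, so
$w_u|\zeta_u|\le3He^{-10H}$.
\item Every remaining vertex has $w_u\le e^{-10n}$ and
$|\zeta_u|=2H(H+j)-H\le2n^2$.
\end{itemize}
For the last two kinds we have $|\zeta_u|\ge1$, and their total contribution to
$\sum_uw_u|\zeta_u|$ is at most $3H^2e^{-10H}+2n^3e^{-10n}<\frac1{10}$. Therefore
\[
z_v=\frac{H(m_j-m_{j-1})+E_1}{m_j+m_{j-1}+E_0},
\qquad0\le E_0\le\tfrac1{10},\quad|E_1|\le\tfrac1{10}.
\]
Note that $1\le m_j+m_{j-1}\le H$. If $m_j\le m_{j-1}$, then $z_v\le\frac1{10}$, so
$\bad_v=0$. If $m_j>m_{j-1}$, then
$z_v\ge(H-\frac1{10})/(H+\frac1{10})>\frac34$, so $\bad_v=1$. This proves the
claim. With average-hard attention, which averages over the vertices of maximal
score, the same computation holds with $E_0=E_1=0$.

\emph{4. The vertex-level output.} Let $\ok=\relu(\rt-A\,\bad)$. On every graph,
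$0\le\ok\le\rt$. If a connected graph is not a tree $T(m)$, then $\rt=0$ by
step 1, so $\ok=0$. On $T(m)$, step 3 shows that $\ok$ equals $\Mon(T(m))$ at the
root, and it is $0$ elsewhere. Thus $\ok$ is the required vertex-level output.

\emph{5. The graph-level output.} Let $\far=\relu(\one-\rt-A\,\rt-A^2\rt)$. This
vector vanishes on $T(m)$, and equals $1$ on every component on which $\rt$
vanishes. Using a sum readout, output
\[
\relu\Big(\sum_v\ok_v-2\relu(R-1)-\sum_v\far_v\Big),\qquad R=\sum_v\rt_v .
\]
Recall that $\sum_v\ok_v\le R$. If $R=0$, the output is $0$. If $R\ge2$, it is $0$
because $R\le2(R-1)$. If $R=1$ and the graph is disconnected, it is $0$ because
$\sum_v\far_v\ge1$. In these three cases $\Mon(G)=0$. In the remaining case the
graph is a tree $T(m)$, and the output is $\Mon(T(m))$ by step 4.
\end{proof}

\subsection{Bounded Degree and Random-Walk Encodings}

\begin{proof}[Proof of Proposition~\ref{prop:degree}]
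Let the GPS have $p$ layers. The $0$-color of a vertex is its input feature. Its
$(i+1)$-color consists of its $i$-color and the multiset of $i$-colors of its
neighbors. Under the hypotheses there are finitely many $i$-colors for each $i$.
Maps with finite support are tame, so $p$ steps \eqref{eq:local} with sum
aggregation compute a unit vector encoding the $p$-color of each vertex. One step
\eqref{eq:global} then gives every vertex the histogram $\chi$ of $p$-colors. For
$i\le p$, the histogram of $i$-colors is a linear function of $\chi$.

By induction on $i$, the GPS state after layer $i$ at a vertex of $i$-color
$\kappa$ is $g_{i,\kappa}(\chi)$ for a tame map $g_{i,\kappa}$. Indeed, the
$(i+1)$-color determines which states enter the local aggregation, and with which
multiplicities. Each head outputs a quotient of two finite sums over the
$i$-colors, whose terms are tame in $\chi$ because $\exp$ is tame. The sum and mean
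of the final states are tame in $\chi$, and so is their max, by a case distinction
on which colors occur. One further step therefore computes the output of the GPS.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rwse}]
A closed walk of length at most $s\le k$ in $C_{k,t}$ cannot wind around the
cycle. So the return probabilities equal those in the infinite graph obtained by
unrolling the cycle. They depend on the type of the vertex and not on $t$. The
proofs of Lemma~\ref{lem:cover} and Theorem~\ref{thm:hit} now apply unchanged.

On $T(m)$, the probability that the walk from the root first returns at time $i$
is $f_i=H^{-1}\sum_jm_jp_{ij}$. Here $p_{ij}$ is the probability that the walk
from a $j$-hub first reaches the root at time $i-1$, which does not depend on $m$.
So $s$ further queries determine $f_1,\dots,f_s$. The return probabilities of the
root follow from $q_0=1$ and $q_i=\sum_{l=1}^if_lq_{i-l}$.

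A closed walk from any other vertex $v$ either avoids the root, or splits at its
first and last visits to the root. Its total probability, for a given length at
most $s$, thus has the form $\beta+H^{-1}\sum_{i\le s}\beta_iq_i$. The coefficients
depend only on the length, on $j$, and on whether $v$ is a $j$-hub or a $j$-leaf.
Hence all initial states are tame functions of $2+s$ answers.
Lemma~\ref{lem:query} then holds with $D=Ld+2+s$, and the proof of
Theorem~\ref{thm:mon} uses the network only through that lemma.
\end{proof}

\section{Vertex Classification, Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:collision}]
Write the network as a tame VN-network of depth $L$ and width $d$ in which
$\psi(x,x')=x'$, every $\phi$ is an MLP, and the final state contains the whole
output. Put $D=Ld+2$.

\emph{1. The states lie in a space of finite dimension over $\Q$.} The coordinates
of the initial state span a finite-dimensional $\Q$-subspace of $\R$. Every
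$\Q$-subspace $W$ is preserved by ReLU, sum, mean and max. An affine map with
weights $w_i$ and biases $b_i$ sends vectors with entries in $W$ to vectors with
entries in $\sum_iw_iW+\sum_i\Q b_i$. The network applies finitely many affine
maps. Hence one $\Q$-subspace $W\ni1$, of finite dimension $r$, contains all state
coordinates on all unlabelled graphs. Fix $k>D(2L+1)r$.

\emph{2. The states are eventually rational in $M$.} Run the network on $T(M\one)$,
where $\one\in\R^k$ and $M\in\Nat_{>0}$. This tree has
$n=1+M\sum_{j\in[k]}(j+1)$ vertices. Let $\mathcal V_i$ be the set of functions of
$M$ that equal $p(M)/n^i$ for all large $M$, for some real polynomial $p$ of degree
at most $2i$. This is a real vector space containing the constants. It is closed
under max, and so under ReLU, because a polynomial has eventually constant sign.
If $f\in\mathcal V_i$, then $f$, $Mf$, $f/n$ and $Mf/n$ lie in $\mathcal V_{i+1}$.
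By the formulas in the proof of Lemma~\ref{lem:query}, with $H=kM$, all state
coordinates after step $i$ lie in $\mathcal V_i$.

\emph{3. A direction that no query sees.} The entries of the query vectors $a_t$ in
that proof are here integers or integer combinations of state coordinates. Along
the run on $M\one$, for all large $M$, we can thus write
\[
n^La_t=\sum_{i=0}^{2L}M^ic_{t,i}\qquad(t\in[D])
\]
with vectors $c_{t,i}\in\R^k$ independent of $M$. The left side lies in $W^k$ for
all large integers $M$. Interpolation at $2L+1$ such integers gives
$c_{t,i}\in W^k$.

Expanded in a basis of $W$, the conditions $\langle c_{t,i},z\rangle=0$ on
$z\in\Q^k$ become $D(2L+1)r<k$ homogeneous linear equations over $\Q$. They have a
nonzero integer solution $z$. For large $M$, the vectors $M\one\pm z$ have positive
entries. By induction on $t$, they receive the same queries and give the same
answers as $M\one$. By Lemma~\ref{lem:query}, the three roots have the same final
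state.

The first query is $\one$, so $\sum_jz_j=0$ and $z$ is not constant. Hence at least
one of $M\one\pm z$ fails to be non-increasing. Take it as $m'$, and take
$m=M\one$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:vertex}]
Consider the vertex-level GPS of Lemma~\ref{lem:gpscan}. At the root of $T(m)$ it
outputs $\Mon(T(m))$. By Theorem~\ref{thm:mon} with $k$ large, no tame VN-network
decides this value for all $m$. In the other direction, a standard MPGNN+VN outputs
$\Hit(G)$ at every vertex by Lemma~\ref{lem:vncan}. By Lemma~\ref{lem:cover}, a
generalized GPS gives vertex $0$ the same output in $C_{2,2}$ and $C_{2,3}$,
although $\Hit$ differs on these graphs. All graphs involved are connected, which
proves part 1.

For part 2, take the property, defined on all graphs, that the output of the same
GPS exceeds $\frac12$. It agrees with $\Mon(T(m))$ at the root of $T(m)$. Apply
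Theorem~\ref{thm:mon} and Proposition~\ref{prop:collision}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
An MPGNN is a GPS with $\SA=0$, which gives one implication. For the other, let the
standard GPS $\net$ satisfy $|\net-f|\le\varepsilon<\frac12$ on all inputs. Fix a
graph $K$ consisting of a single vertex $*$ with some admissible feature.

Let $G$ be any graph and $v$ a vertex of $G$. For $p\in[0,1]$, run $\net$ on the
disjoint union of $G$ and $K$, but let each head output, at every vertex $w$,
\[
\frac{p\sum_{u\in V(G)}e^{\sigma(w,u)}x_uW_V+(1-p)\,e^{\sigma(w,*)}x_*W_V}
     {p\sum_{u\in V(G)}e^{\sigma(w,u)}+(1-p)\,e^{\sigma(w,*)}}.
\]
Let $o(p)$ be the resulting output at $v$. The denominators are positive and all
other operations are continuous, so $o$ is continuous on $[0,1]$.

Suppose $p=a/(a+b)$ with integers $a\ge1$ and $b\ge0$. By induction on the layers,
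the states of the modified run are those of the true run of $\net$ on the disjoint
union of $a$ copies of $G$ and $b$ copies of $K$. Therefore
\[
o(p)\in[-\varepsilon,\varepsilon]\cup[1-\varepsilon,1+\varepsilon]
\]
for all rational $p\in(0,1]$, and by continuity for all $p\in[0,1]$. The two
intervals are disjoint and $[0,1]$ is connected. So $o(0)$ lies in the same interval
as $o(1)$, which is the output of $\net$ at $v$ in $G$. This gives
$|o(0)-f(G,v)|\le\varepsilon$.

At $p=0$, every head outputs $x_*W_V$ at every vertex, and the state of $*$ evolves
as it does in $K$ alone. In each layer, $\SA_w$ is thus a constant vector that depends
on neither $G$ nor $w$. Absorbing these constants into the MLPs yields a single MPGNN
that outputs $o(0)$ for every $(G,v)$. Composing it with
$x\mapsto\clip\big((x-\varepsilon)/(1-2\varepsilon)\big)$ computes $f$.

Finally, every MPGNN is an MPGNN+VN. The inclusion is proper by
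Corollary~\ref{cor:vertex}(1), applied to graphs with a constant input feature and to
an MPGNN+VN that ignores its input features.
\end{proof}

\end{document}
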